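# Slowness as a Substitute for Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the unlabeled stimuli of a stationary, reversible process can take the place of a teacher. Suppose that the categories vary at speed at most $\lambda$, and that only boundedly many modes of the process are slower than some $\nu>\lambda$. Then every statistical query algorithm which learns the categories from labels can be converted, with polynomial overhead, into one which learns them from a single trajectory and logarithmically many labels. If the categories are the only slow modes, no labels are needed. The accuracy provided by $n$ labeled examples is obtained from about $n^{\pi/\arccos(\lambda/\nu)}$ observations, and in a black-box model no smaller function of $\lambda/\nu$ is possible in the exponent. As an application we give an error bound for linearly separable categories which does not require autoergodicity.

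## 1 Introduction

The slowness principle ([11], [22]) suggests that a learner can do without a teacher, because the categories of interest change less often than the stimuli which carry them. Maurer [16] turned this idea into an error bound for a learned projection. His bound requires the categories to be *autoergodic* (see section 2.1), and it is small only if they form tight clusters under some linear projection. He asked whether autoergodicity can be weakened, possibly under stronger conditions on the sensory map.

Behind this lies a more basic question. If categories can be learned efficiently from labels, can they be learned efficiently from slowness, and how much observation does it take to replace the labels? We answer it for reversible processes and statistical query algorithms [14], a class which includes gradient methods that tolerate inexact gradients [10].

Let $S=(S_t)$ be a stationary, reversible Markov chain with state space $\Omega$ and stationary distribution $\mu$. The learner sees only the stimuli $X_t=\phi(S_t)$, where the sensory map $\phi$ is measurable and need not be injective. The transition operator $P$ is self-adjoint on $L_2(\mu)$. To a spectral value $x$ we assign the *speed*

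$$v(x)=\frac{1-x}{1+x}.$$

For an eigenfunction $f$ this is $\mathbb E(f(S_1)-f(S_0))^2/\,\mathbb E(f(S_1)+f(S_0))^2$. Let $V_\lambda$ be the spectral subspace of speeds at most $\lambda$, with orthogonal projection $\Pi_\lambda$. We fix $0<\lambda<\nu\le1$ and make the following assumption.

**(A)** *The spectral subspace of speeds less than $\nu$ has dimension at most $d$, and $P\le 1-g$ on functions of mean zero, for some $g\in(0,1]$.*

Nothing is assumed about the form of the eigenfunctions. They need not be learnable, or even be functions of the stimulus.

A *task* is a tuple $y_1,\dots,y_k\in L_2(\mu)$ with $\sum_j\|y_j\|^2\le1$, for example the indicator functions of $k$ disjoint categories. A *query* is a function $q$ of the stimulus with values in $[-1,1]$. Its correct answer is the vector $(\mathbb E[q(X_0)y_j(S_0)])_{j\le k}$. A *supervised learner* asks $M$ adaptively chosen queries and returns a hypothesis. A run of the learner is *valid* if every coordinate of every answer is within the tolerance $\gamma\le 1$ of its correct value. A teacher needs about $n=\gamma^{-2}$ labeled examples to produce one such answer.

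We call a task *slow* if $\|y_j-\Pi_\lambda y_j\|\le\gamma/2$ for all $j$. A partition is slow if the probability of moving to a category depends only on the present category, and the resulting $k$-state chain has speeds at most $\lambda$. An arbitrary task becomes slow if the teacher is allowed a short delay (section 4.2).

**Simulation.** Our main result produces a valid run without any labels. Put

$$\kappa=\frac{\pi}{\arccos(\lambda/\nu)}\qquad\text{and}\qquad\Lambda=\frac{eMk}{\gamma\nu},$$

and let $C$ denote constants which depend only on $\lambda/\nu$.

**Theorem 1.** *Assume (A) and fix $\delta\in(0,1)$. There is an algorithm which, given a supervised learner and the parameters above, reads at most*

$$\frac{C\,M^{3\kappa+2}k^{2\kappa}\ln^4\Lambda}{\delta\,\nu^2}\left(\frac1\nu+\frac1g\right)\gamma^{-2\kappa}$$

*consecutive stimuli and runs the learner $R\le(Cd\Lambda)^{2\kappa dk}\ln(2/\delta)$ times. For every slow task, with probability at least $1-\delta$, one of these runs is valid.*

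The additional work per run is polynomial in $M$, $k$ and the number of stimuli. The number of stimuli does not depend on $d$, and the list of $R$ hypotheses does not depend on the task. To choose from this list with accuracy $\epsilon$ takes $O(\epsilon^{-1}\ln(R/\delta))$ labels, so the complexity of the supervised problem enters the number of labels only through a logarithm.

**Optimality.** In its dependence on the tolerance, Theorem 1 exchanges $n$ labeled examples for $n^\kappa$ observations. The exponent tends to $2$ as $\lambda/\nu\to0$, equals $3$ for $\lambda/\nu=1/2$, and diverges as $\lambda/\nu\to1$. This behavior belongs to the problem and not to our method. Let

$$\kappa'=\frac{\pi}{\arccos(\lambda/\nu)+\arcsin\lambda}.$$

**Theorem 2.** *Fix $0<\lambda<\nu<1$ and $\epsilon\in(0,1)$, and let $N=\lceil\gamma^{-\epsilon/(8\kappa')}\rceil$. For small $\gamma$ there is a random problem, consisting of a process satisfying (A) with $d=2$ and $g\ge\lambda$, a slow partition into two categories, and $2^N$ classifiers accessible by evaluation, with the following properties.*

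*1. A fixed supervised learner with $N$ queries of tolerance $\gamma$ finds a classifier of error zero.*

*2. Every algorithm which reads at most $\gamma^{-2\kappa'+\epsilon}$ consecutive stimuli and $\gamma^{-2+\epsilon}$ independent labeled examples, and makes at most $2^{N/2}$ evaluations, misclassifies a fresh stimulus with probability at least $1/2-o(1)$ as $\gamma\to0$.*

For a fixed ratio $\lambda/\nu$ we have $\kappa'\to\kappa$ as $\lambda\to0$. So $\kappa$ cannot be replaced by any smaller function of this ratio, even if one allows almost as many labels as the teacher has. The same construction shows that short windows of stimuli do not suffice, and that the exponential dependence of $R$ on $d$ is necessary (section 5.3).

**Classification.** In section 4 we show that the choice from the list needs no labels when the categories account for all slow modes. We also answer Maurer's question for reversible processes. Under (A), a category which is linearly separable with a margin, and whose boundary is crossed with probability at most $\eta$ from every state, is learned with error $\eta/\nu$ up to a logarithmic factor.

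The closest earlier results concern co-training, where one sees pairs of stimuli with the same label. Blum and Mitchell [6] showed that a noise-tolerant learner and a weak initial predictor suffice if the two stimuli are independent given the label. For linear separators Balcan and Blum [2] replaced the weak predictor by random guessing and verification. Blum and Mansour [5] relaxed the independence, for centered data and linear separators with a margin, to a condition close to autoergodicity (see also the questions in [4]). Theorem 1 covers all statistical query learners and allows the stimuli within a category to be almost as persistent as the category itself.

HaoChen et al. [13] obtain error bounds for contrastive learning under a spectral condition like (A). They assume that the leading eigenfunctions lie in the function class and that the contrastive loss can be minimized. The work in [19] and [12] studies restricted function classes, but does not supply an efficient minimization. We only need a supervised learner for the categories.

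Several ingredients come from elsewhere. Searching a low-dimensional eigenspace is the subspace enumeration of [15] and [1]; here the eigenspace cannot be computed, and the search takes place among the answers to the queries. Lemma 4 is a two-constants argument from the theory of analytic continuation (see [21]), and its use for a statistical lower bound follows the duality in [17]. The factorization of moments in Lemma 6 is that of Boolean independence [20]. The oracle argument in section 5.3 follows [3], and keys were used to separate models of learning from dependent data in [8].

## 2 Preliminaries

We identify a query $q$ with $q\circ\phi\in L_2(\mu)$. The map $v$ is its own inverse, and we write $\theta_1=v(\lambda)$ and $\theta_2=v(\nu)$, so that $0\le\theta_2<\theta_1<1$. Learners are deterministic and measurable, and they halt on every sequence of answers. For a randomized learner we fix the coins first. The appendix lists the main symbols.

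### 2.1 Reversible processes and autoergodicity

**Lemma 1.** *Assume (A) and let $Y_t=F(S_t,\dots,S_{t+J})$ with $|F|\le B$. Then*

$$\operatorname{Var}\Big(\frac1m\sum_{t=1}^mY_t\Big)\le\frac{B^2(2J+4/g)}{m}.$$

*Proof.* Let $f$ and $f'$ be the conditional expectations of $Y_0-\mathbb EY_0$ given $S_J$ and given $S_0$ respectively. They have mean zero and norm at most $B$. For $u\ge J$ the Markov property gives $\operatorname{Cov}(Y_0,Y_u)=\langle f,P^{u-J}f'\rangle$. Since $0\le1+x+\dots+x^K\le2/g$ on $[-1,1-g]$, every partial sum of $\sum_{u\ge0}\operatorname{Cov}(Y_0,Y_u)$ is at most $B^2(J+2/g)$. The variance of $\sum_tY_t$ is at most $2m$ times this bound. □

Following [16], a set $E$ is *autoergodic* if $\Pr\{S_0\in A,S_1\in A'\}\ge\mu(A)\mu(A')$ for all disjoint measurable $A,A'\subseteq E$. By reversibility the order of $A$ and $A'$ is immaterial.

**Lemma 2.** *If $\Omega$ can be partitioned into $d$ autoergodic sets of probability at least $p_0$, then the first part of (A) holds with $\nu=p_0/2$.*

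*Proof.* Let $f$ be a simple function with mean zero on each cell $E$. Applying the definition to its level sets gives

$$2\langle f,(I-P)f\rangle=\mathbb E(f(S_1)-f(S_0))^2\ge\sum_E\iint_{E\times E}(f(s)-f(s'))^2\,d\mu\,d\mu\ge2p_0\|f\|^2.$$

By density this holds on a subspace of codimension $d$. The spectral subspace of $(1-p_0,1]$ therefore has dimension at most $d$, and $v(x)<p_0/2$ implies $x>1-p_0$. □

The cells need not be the categories. In particular a category may split into parts with no direct transitions between them, which is the obstacle to autoergodicity described in [16].

### 2.2 Polynomial filters

For a real polynomial $h(x)=\sum_jh_jx^j$ let $\|h\|_1=\sum_j|h_j|$. We need a polynomial which is large at speeds up to $\lambda$ and small at speeds from $\nu$ on. Its norm determines the statistical cost of using it.

**Lemma 3.** *For $\epsilon_0\in(0,1)$ there is a polynomial $h$, nonnegative on $[-1,1]$, with $h\le\epsilon_0$ on $[-1,\theta_2]$ and $h\ge1$ on $[\theta_1,1]$, whose degree $J$ and norm satisfy*

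$$J\le\frac C\nu\ln^2\frac e{\epsilon_0\nu},\qquad\|h\|_1\le\frac C\nu\,\epsilon_0^{1-\kappa/2}\ln\frac e{\epsilon_0}.$$

*Proof.* For real $\ell\ge2/(1-\lambda/\nu)$ let $\Phi(z)=\cosh(\ell\arccos z)$. On the two sides of the cut $[1,\infty)$ the function $\arccos$ takes the values $\pm i\operatorname{arccosh}z$. As $\cosh$ is even, $\Phi$ is continuous across the cut and hence analytic on $\operatorname{Re}z>0$. There $0\le\operatorname{Re}\arccos z\le\pi/2$, so $|\Phi|\le e^{\ell\pi/2}$. Also $\Phi\ge1$ on $(0,1]$ and $|\Phi|\le1$ on $[1,\infty)$.

The map $v$ takes the unit disc to the right half-plane. So $F(z)=\Phi(v(z)/\nu)$ has real Taylor coefficients bounded by $e^{\ell\pi/2}$. Let $r=v(\nu/\ell)$, so that $1-r\ge\nu/\ell$. Let $H$ be the Taylor polynomial of $F(rx)$ of degree

$$J=\Big\lceil\frac\ell\nu\Big(\frac{\ell\pi}2+\ln\frac\ell\nu\Big)\Big\rceil.$$

Summing geometric series gives $\|H\|_1\le(\ell/\nu)e^{\ell\pi/2}$ and $|H(x)-F(rx)|\le1$ on $[-1,1]$. Put $h=\epsilon_0(H+2)/4$.

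Since $F(rx)\ge-1$ we have $h\ge0$. If $x\le\theta_2$ then $rx\le\theta_2$, so $|F(rx)|\le1$ and $h(x)\le\epsilon_0$. If $x\ge\theta_1$ then

$$v(rx)=\frac{v(r)+v(x)}{1+v(r)v(x)}\le\frac\nu\ell+\lambda.$$

Let $c$ be the Lipschitz constant of $\arccos$ on $[0,(1+\lambda/\nu)/2]$. Then $F(rx)\ge\frac12e^{\ell\pi/\kappa-c}$ on $[\theta_1,1]$. Take the smallest admissible $\ell$ with $e^{\ell\pi/\kappa}\ge8e^c/\epsilon_0$. This gives $h\ge1$ on $[\theta_1,1]$, as well as $\ell\le C\ln(e/\epsilon_0)$ and $e^{\ell\pi/2}\le C\epsilon_0^{-\kappa/2}$. □

The converse statement is that a slow exponential can be imitated by a signed mixture of fast ones. We write $\|\sigma\|$ for the total variation norm.

**Lemma 4.** *Let $\nu<1$ and $B\ge1$. There is a signed measure $\sigma'$ on $[0,\theta_2]$ with $\|\sigma'\|\le B$ and*

$$\Big|\theta_1^t-\int x^t\,d\sigma'(x)\Big|\le B^{1-\kappa'/2}\quad\text{for all integers }t\ge0.$$

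*Proof.* Let $h\neq0$ be a polynomial and $\|h\|_\infty=\max_{[0,\theta_2]}|h|$. The function $|h\circ v|$ is at most $\|h\|_1$ on the closed right half-plane and at most $\|h\|_\infty\le\|h\|_1$ on $[\nu,1]$. Let

$$u(z)=\tfrac2\pi\operatorname{Re}\big(\arcsin(z/\nu)-\arcsin z\big).$$

This is bounded and continuous on the closed half-plane and harmonic off $[\nu,\infty)$. It vanishes on the imaginary axis and on $[1,\infty)$, and it is at most $1$ on $[\nu,1]$. Therefore

$$\ln|h\circ v|-u\ln\|h\|_\infty-(1-u)\ln\|h\|_1$$

is subharmonic and bounded above on the slit half-plane, and nonpositive at all finite boundary points. By the extended maximum principle ([18], section 3.6), which permits one exceptional boundary point, it is nonpositive at $\lambda$. Since $u(\lambda)=1-2/\kappa'$ we obtain

$$|h(\theta_1)|\le\big(B\|h\|_\infty\big)^{1-2/\kappa'}\big(B^{1-\kappa'/2}\|h\|_1\big)^{2/\kappa'}\le B\|h\|_\infty+B^{1-\kappa'/2}\|h\|_1.$$

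Embed the polynomials in $C[0,\theta_2]\oplus\ell_1$, normed by the right hand side. By the Hahn–Banach theorem $h\mapsto h(\theta_1)$ extends to a functional of norm at most $1$. This functional consists of a measure of norm at most $B$ and a sequence bounded by $B^{1-\kappa'/2}$. Apply it to $h(x)=x^t$. □

## 3 Simulating a Teacher

Put

$$\varsigma=\frac{\gamma^2}{32Mk},\qquad\epsilon_0=\frac{\varsigma}{4M^2k},$$

take $h$ from Lemma 3 and let $B=\|h\|_1\ge1$. For queries $q,q'$ define $G(q,q')=\langle q,h(P)q'\rangle$. By reversibility it has the unbiased estimate

$$\hat G(q,q')=\frac1{2m}\sum_{t=1}^m\sum_{j=0}^Jh_j\big(q(X_t)q'(X_{t+j})+q'(X_t)q(X_{t+j})\big).$$

The objective of [16] is a form of this kind, with the filter $\alpha-2(1-\alpha)(1-x)$. Instead of maximizing the form we use it as the covariance of a random teacher.

**One run.** When the learner asks $q_t$, form the matrix $\hat K_t=(\hat G(q_s,q_{s'}))_{s,s'\le t}+\varsigma I$. If it is not positive definite, abort. Otherwise, independently for each $j\le k$, draw the answer $a_{tj}$ from the conditional distribution of the last coordinate of $\mathcal N(0,\hat K_t)$, given that the other coordinates are $a_{1j},\dots,a_{t-1,j}$.

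The algorithm makes $R$ independent runs on the same trajectory.

*Proof (of Theorem 1).* A transcript $a\in\mathbb R^{M\times k}$ of answers determines the queries, and hence the matrix $\hat K(a)=\hat K_M$. For a positive definite matrix $K$ write

$$f_K(a)=(2\pi)^{-Mk/2}(\det K)^{-k/2}\exp\big(-\tfrac12\operatorname{tr}a^\top K^{-1}a\big).$$

The matrix $\hat K_t$ is a leading block of $\hat K(a)$ and depends only on the first $t-1$ answers. Multiplying conditional densities shows that, given the trajectory, a run has density $f_{\hat K(a)}(a)$ wherever $\hat K(a)$ is positive definite.

We compare this with an ideal teacher which does not depend on the trajectory. Let $\psi_1,\dots,\psi_d$ be an orthonormal eigenbasis of the subspace in (A), with eigenvalues $x_i$ (if the dimension is smaller, pad with zeros). Put

$$u(q)=\big(\sqrt{h(x_i)}\,\langle q,\psi_i\rangle\big)_{i\le d}.$$

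Then $|u(q)|^2\le B$, and Lemma 3 gives

$$|G(q,q')-\langle u(q),u(q')\rangle|\le\epsilon_0.\tag{1}$$

The ideal teacher draws standard Gaussian matrices $W\in\mathbb R^{d\times k}$ and $Z\in\mathbb R^{M\times k}$ and answers $a_t=W^\top u(q_t)+\sqrt\varsigma\,Z_t$. Call the distribution of its transcript $Q$. For fixed $a$ the queries are fixed, so integration over $W$ shows that $Q$ has density $f_{K(a)}(a)$, where

$$K(a)=\big(\langle u(q_s),u(q_{s'})\rangle\big)_{s,s'\le M}+\varsigma I.$$

Now fix a slow task. Let $W^*_{ij}=\langle y_j,\psi_i\rangle/\sqrt{h(x_i)}$ if $x_i\ge\theta_1$, and $W^*_{ij}=0$ otherwise. Then $\|W^*\|_F\le1$, and the $j$-th coordinate of $W^{*\top}u(q)$ is $\langle q,\Pi_\lambda y_j\rangle$, which is within $\gamma/2$ of the correct answer. Consider the event

$$\|W-W^*\|_F\le\frac{\gamma}{4\sqrt B}\quad\text{and}\quad\|Z\|_F^2\le2Mk.\tag{2}$$

On this event each of the two terms moves an answer by at most $\gamma/4$, so the transcript is valid. Let $L$ be the matrix with rows $u(q_t)$, followed by the block $\sqrt\varsigma I$. Then $a=L\binom WZ$ and $K(a)=LL^\top$, whence

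$$\operatorname{tr}a^\top K(a)^{-1}a\le\|W\|_F^2+\|Z\|_F^2\le4+2Mk.\tag{3}$$

Let $A$ be the set of valid transcripts for which the left side of (3) is at most $4+2Mk$. The second condition in (2) has probability at least $1/2$. The ball in the first condition contains a cube of side $\gamma/(2\sqrt{dkB})$, on which $\|W\|_F\le2$. So

$$Q(A)\ge\frac1{2e^2}\Big(\frac{\gamma^2}{8\pi dkB}\Big)^{dk/2}.\tag{4}$$

Say that the trajectory is *accurate for $a$* if $|\hat G-G|\le\epsilon_0$ on all pairs of queries determined by $a$. Take

$$m=\Big\lceil\frac{4M^2B^2(2J+4/g)}{\delta\epsilon_0^2}\Big\rceil.$$

For each fixed $a$, accuracy fails with probability at most $\delta/4$, by Lemma 1 and Chebyshev's inequality. Neither $Q$ nor $A$ depends on the trajectory. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ the trajectory is accurate on a subset $A'\subseteq A$ with $Q(A')\ge Q(A)/2$.

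Let $a\in A'$ and $\iota=1/(2Mk)$. By (1) we have $\|\hat K(a)-K(a)\|\le2M\epsilon_0=\iota\varsigma$, so

$$(1-\iota)K(a)\preceq\hat K(a)\preceq(1+\iota)K(a).$$

In particular $\hat K(a)$ is positive definite and $\hat K(a)^{-1}\preceq(1+2\iota)K(a)^{-1}$. With (3),

$$\frac{f_{\hat K(a)}(a)}{f_{K(a)}(a)}\ge(1+\iota)^{-Mk/2}e^{-\iota(4+2Mk)}\ge e^{-4}.$$

Given such a trajectory, each run is valid with probability at least $e^{-4}Q(A)/2$. By (4), one of

$$R=\Big\lceil e^8\big(8\pi dkB/\gamma^2\big)^{dk/2}\ln(2/\delta)\Big\rceil$$

runs is valid with probability at least $1-\delta/2$. Substituting $\epsilon_0=\gamma^2/(128M^3k^2)$ and the bounds of Lemma 3 into $m+J$ and $R$, and using $\kappa\ge2$, gives the stated bounds. □

The use of many lags with signed weights matters. For positive $P$ one could use a single lag, $h(x)=(x/\theta_1)^j$. The same proof then gives the exponent $2\ln\theta_2/\ln(\theta_2/\theta_1)$, which is about $2\nu/(\nu-\lambda)$ for slow processes. At $\lambda/\nu=0.9$ this is $20$, whereas $\kappa<7$.

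## 4 Error Bounds for Classification

Suppose that one of $R$ classifiers has error at most $e_0$. By the multiplicative Chernoff bound, the one with the fewest mistakes on $O(\epsilon^{-1}\ln(R/\delta))$ independent labeled examples has error at most $2e_0+\epsilon$, with probability at least $1-\delta$. With Theorem 1 this applies to every slow classification task. We now remove the labels in one case and the slowness condition in another.

### 4.1 Selection without labels

**Theorem 3.** *Assume (A). Let $E_1,\dots,E_k$ be a partition into $k=d$ categories of probability at least $p_0$, with indicators in $V_\lambda$. Suppose that every valid run returns a classifier of error at most $\epsilon\le p_0/4$. Using a second, independent trajectory of length $O(g^{-1}\epsilon^{-2}\ln(kR/\delta))$ one can select from the list of Theorem 1 a classifier whose error, after renaming its outputs, is at most*

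$$\frac{28k\epsilon}{p_0(\nu-\lambda)}$$

*with probability at least $1-2\delta$.*

*Proof.* For a classifier $f$ whose $k$ outputs all have positive probability, let $\Pi_f$ be the projection onto the functions of $f(X_0)$. Its score is

$$\operatorname{tr}(\Pi_fP)=\sum_j\frac{\Pr\{f(X_0)=f(X_1)=j\}}{\Pr\{f(X_0)=j\}}.$$

For $F:\Omega\to[0,1]$, a time average over $m$ steps deviates from $\mathbb EF$ by more than $\epsilon$ with probability at most $2e^{-gm\epsilon^2}$ [9]. A function of $(S_t,S_{t+1})$ is its conditional expectation given $S_t$ plus a martingale difference, to which Azuma's inequality applies. So with probability $1-\delta$ all numerators and denominators in the list are estimated within $\epsilon$.

Among the classifiers whose estimated denominators are all at least $p_0/2$, select $f$ with the largest estimated score. The classifier of a valid run takes part, and its estimated score is within $10k\epsilon/p_0$ of the score of the true partition. The estimated score of $f$ is within $4k\epsilon/p_0$ of its score.

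As $k=d$, the indicators of the categories span $V_\lambda$, and $P\le\theta_2$ on its complement. So $P-\theta_2I=A_+-A_-$ with $A_-\succeq0$ and $A_+=(P-\theta_2I)\Pi_\lambda\succeq(\theta_1-\theta_2)\Pi_\lambda$. Both projections have rank $k$, whence

$$\frac{14k\epsilon}{p_0}\ge\operatorname{tr}(\Pi_\lambda P)-\operatorname{tr}(\Pi_fP)\ge\operatorname{tr}((I-\Pi_f)A_+)\ge(\theta_1-\theta_2)\sum_j\|(I-\Pi_f)1_{E_j}\|^2.$$

The last sum equals $\mathbb E[1-\sum_j\Pr(E_j|f)^2]$. This is at least $\mathbb E[1-\max_j\Pr(E_j|f)]$, the error after the best renaming. Finally $\theta_1-\theta_2\ge(\nu-\lambda)/2$. □

### 4.2 Linearly separable categories

Let $\phi$ map into the unit ball of $\mathbb R^D$. Let $y:\Omega\to\{-1,1\}$ satisfy $y\langle w^*,\phi\rangle\ge\Delta>0$ for some unit vector $w^*$. Suppose that from every state the label changes in one step with probability at most $\eta$. This probability may depend on the state, so $y$ need not be slow in our sense.

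**Theorem 4.** *Assume (A), let $\epsilon\in(0,1)$ and $\tau=\lceil(3/\nu)\ln(32\sqrt D/(\Delta\epsilon))\rceil$. With probability at least $1-2\delta$ one can find a halfspace of error at most $2\tau\eta+3\epsilon$ from*

$$O\Big(\frac d\epsilon\ln\frac{2dD}{\Delta\epsilon\nu\delta}\Big)$$

*labeled examples and one trajectory. The length of the trajectory, and for fixed $d$ the running time, are polynomial in $D,1/\Delta,1/\epsilon,1/\nu,1/g,1/\delta$.*

*Proof.* Take $\lambda=\nu/2$ and $\gamma=\Delta\epsilon/(16\sqrt D)$. Let $\bar y=((I+P)/2)^\tau y$ be the expected label after a binomial delay. Since $(1+x)/2=1/(1+v(x))$,

$$\|\bar y-\Pi_\lambda\bar y\|\le(1+\lambda)^{-\tau}\le e^{-\tau\nu/3}\le\gamma/2,$$

so the task $(1\pm\bar y)/2$ is slow. Also $|Py-y|\le2\eta$ everywhere, which gives $|\bar y-y|\le\tau\eta$ by telescoping. We may assume $\tau\eta\le1/2$. Then $\beta\le y\bar y\le1$ with $\beta=1-\tau\eta\ge1/2$.

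As the supervised learner we use the perceptron for bounded label noise of Chandrasekaran et al. [7], whose argument we repeat. Let

$$U(w)=\mathbb E\left[\frac{\bar y(S_0)-\beta\operatorname{sgn}\langle w,X_0\rangle}{|\langle w,X_0\rangle|+\Delta}\,X_0\right],\qquad \operatorname{sgn}0=1.$$

Write $b=|\langle w,X_0\rangle|$ and $b^*=|\langle w^*,X_0\rangle|\ge\Delta$. Where $w$ classifies correctly, the integrand of $\langle U(w),w^*-w\rangle$ is $(y\bar y-\beta)(b^*-b)/(b+\Delta)\ge-\tau\eta$. Elsewhere it is $(y\bar y+\beta)(b^*+b)/(b+\Delta)\ge1$. So

$$\operatorname{err}(w)\le\tau\eta+\langle U(w),w^*-w\rangle.\tag{5}$$

Two queries give a coordinate of $U(w)$ within $4\gamma/\Delta$. So $2D$ queries give a vector $\hat U$ with $|\hat U-U|\le\epsilon/4$ and $|\hat U|\le3/\Delta$.

Starting at $0$, take $T=\lceil36/(\Delta\epsilon)^2\rceil$ steps $w\mapsto w+\Delta\hat U/(3\sqrt T)$, each followed by projection to the unit ball. Telescoping $|w-w^*|^2$ shows that the average of $\langle\hat U,w^*-w\rangle$ is at most $3/(\Delta\sqrt T)\le\epsilon/2$. By (5), some iterate of a valid run has error at most $\tau\eta+\epsilon$. Apply Theorem 1 with $M=2DT$, $k=2$ and $\kappa=3$, and use the labels to select among all $RT$ iterates. □

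## 5 Processes which hide their categories

To prove Theorem 2 we encrypt the label with a key $w$ and let every stimulus carry a weak hint at the product of the label and one bit of the key. With labels the hints reveal the key. Without labels they could still reveal it through their temporal correlations, and we add fast modes to cancel these. The difficulty is to cancel the correlations of all orders while the chain remains reversible.

### 5.1 The construction

Fix $0\le\theta_2\le\theta_1<1$ and a key $w\in\{-1,1\}^N$. Let $\rho=(1-\theta_2)/2$ and assume $8N\gamma\le\rho$. Let $\sigma$ be a signed measure on $[0,\theta_2]$ of total mass zero with $\|\sigma\|\le1$, and let $p=|\sigma|+(1-\|\sigma\|)\delta_0$.

A *core state* $(y,x,\zeta)$ has the following stationary distribution.

- The label $y$ is a fair sign, independent of $(x,\zeta)$.
- With probability $\rho$ we have $x=*$ and call the state *bright*. Otherwise $x$ is drawn from $p$ and the state is *dark*.
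- Given $x$, the vector $\zeta\in\mathbb R^N$ is a uniformly chosen column of $\Gamma_x$, multiplied by a fair sign, where

$$\Gamma_*=I,\qquad\Gamma_x=\Big(I-\frac{d\sigma}{dp}(x)\frac{ww^\top}N\Big)^{1/2}.$$

We first define a chain $P_0$ in which $y$ and $(x,\zeta)$ move independently. The label is kept with probability $\theta_1$ and otherwise redrawn. From a bright state $(x,\zeta)$ is redrawn from its stationary distribution. From a dark state there are four moves:

- with probability $x$, keep $(x,\zeta)$;
- with probability $\theta_2-x$, keep $x$ and redraw $\zeta$;
- with probability $\rho$, draw a fresh dark value of $(x,\zeta)$;
- with probability $\rho$, draw a fresh bright value.

This chain is reversible, and its transition measures dominate $(1-\theta_1)\rho$ times the stationary distribution.

On functions of $(x,\zeta)$ it acts as follows. A function supported on the bright states is mapped to its mean. A function supported on the dark states is multiplied by $x$ if it has mean zero given $x$, and by $\theta_2$ if it depends only on $x$ and has mean zero. Hence $P_0y=\theta_1y$, and the spectrum on the complement of $\{1,y\}$ lies in $[0,\theta_2]$.

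Let $1_*$ be the indicator of the bright states. As $\sigma$ has total mass zero, the $2N$ functions

$$\xi_l=\sqrt{\frac N{1-\rho}}\,\zeta_l(1-1_*),\qquad\xi^*_l=\sqrt{\frac N\rho}\,\zeta_l1_*$$

are orthonormal. They are also orthogonal to $1$ and $y$. Let $O$ rotate each plane $(\xi_l,\xi^*_l)$ by the angle $\chi=(1-\theta_1)\rho^2/(6N)$ and fix the orthogonal complement. Put

$$P_1=OP_0O^{-1}.$$

**Lemma 5.** *$P_1$ is the transition operator of a reversible chain with the same stationary distribution. It satisfies $P_1y=\theta_1y$, and its spectrum on the complement of $\{1,y\}$ lies in $[0,\theta_2]$.*

*Proof.* Only positivity needs an argument. The vector $(\xi,\xi^*)$ has squared length at most $2N/\rho$ at every state. So $O-I$ is an integral operator with kernel bounded by $s=2N\chi/\rho=(1-\theta_1)\rho/3$. Since $P_0$ is a self-adjoint Markov operator, $P_1-P_0$ has a kernel bounded by $2s+s^2\le(1-\theta_1)\rho$. This is absorbed by the lower bound on $P_0$. □

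We use $P_1$ for the core. At each time we draw afresh a uniform index $i\in\{1,\dots,N\}$, a uniform tag $z\in\{0,1\}^{2N}$, and a sign $b$ with conditional mean $a_i$, where

$$a_l=1_*\Big(\frac{4N\gamma}\rho\,w_ly+\frac{\zeta_l}2\Big).$$

The full state consists of the core and $(i,b,z)$. The full chain is reversible and has the same nonzero spectrum as $P_1$. We call $(i,b)$ the *hint*.

Finally let $\mathcal T(w',z)$ be a table of independent fair signs, with a row for every possible key $w'$. The stimulus and the classifiers are

$$X=(i,\,b,\,z,\,y\,\mathcal T(w,z)),\qquad f_{w'}(i,b,z,c)=c\,\mathcal T(w',z).$$

Thus $f_w(X)=y$.

### 5.2 The distribution of the hints

Let $c_N=\rho\sin^2\chi/(4N^2)$, which is of order $N^{-4}$ and at most $N^{-4}$. Put

$$r_t=16N^2\gamma^2\theta_1^t-c_N\int x^t\,d\sigma.$$

**Lemma 6.** *We have $\mathbb Ea_l=0$. For $t\ge1$ the function $P_1(a_lP_1^ta_{l'})$ is constant, with value*

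$$C_{ll'}(t)=\langle a_l,P_1^ta_{l'}\rangle=Nc_N\delta_{ll'}\int x^t\,dp+w_lw_{l'}r_t.$$

*Proof.* The first claim follows from the symmetry of $y$ and $\zeta$. Let $\mathcal M$ be the span of $y$ and the functions $F(x)\zeta_l$ with $F$ bounded. It is invariant under $P_0$, $O$ and $O^{-1}$. We have

$$a_l=\frac{4N\gamma}\rho\,w_l\,y1_*+\frac12\sqrt{\frac\rho N}\,\xi^*_l.$$

The function $y1_*$ is fixed by $O$, so $P_1^t(y1_*)=\rho\theta_1^ty$. Hence $P_1^ta_{l'}\in\mathcal M$.

The product of $a_l$ with a member of $\mathcal M$ is a linear combination of $1_*$, $y\zeta_j1_*$ and $\zeta_j\zeta_{j'}1_*$. These functions are orthogonal to all $\xi_j$ and $\xi^*_j$, so they are fixed by $O$. The operator $P_0$ maps each of them to its mean, and therefore so does $P_1$. This proves that the function is constant.

Since $P_0\xi^*_l=0$ and $P_0^t\xi_l=x^t\xi_l$,

$$\langle\xi^*_l,P_1^t\xi^*_{l'}\rangle=\sin^2\chi\,\langle\xi_l,x^t\xi_{l'}\rangle=\sin^2\chi\Big(\delta_{ll'}\int x^t\,dp-\frac{w_lw_{l'}}N\int x^t\,d\sigma\Big).$$

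Also $\langle y1_*,P_1^t(y1_*)\rangle=\rho^2\theta_1^t$, and the cross terms vanish. Adding up gives the formula. □

So all moments of the hints are products of pair correlations, and the key enters only through $r_t$. Define the *reference process* by omitting the term with $y$ from $a_l$ and setting $\Gamma_x=I$, with $p$ unchanged. Its hints do not depend on $w$, and it satisfies Lemma 6 with $r_t=0$.

**Lemma 7.** *Fix $\theta_1,\theta_2$ and suppose that $N$ is large and $16N^2\gamma^2\le c_N$. The Kullback–Leibler divergence of $T$ consecutive hints from those of the reference process is at most*

$$2T\Big(8N\sup_{t\ge1}|r_t|+e^{-cN}\Big)^2,$$

*where $c>0$ depends only on $\theta_1$. It is zero if $r_t=0$ for $1\le t<T$.*

*Proof.* Condition on the indices, which are independent of the core and have the same distribution in both processes. The density of $b_1,\dots,b_t$ relative to fair signs is $D_t=\mathbb E\prod_{s\le t}(1+b_sa_{i_s}(S_s))$, with $D_0=1$. Expand the product, and sort the terms containing $b_t$ by the last $s<t$ for which they contain $b_s$. Lemma 6 gives

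$$D_t=D_{t-1}+b_t\sum_{s<t}b_sC_{i_si_t}(t-s)D_{s-1}.$$

This proves the last claim. Write $D_t=D_{t-1}(1+b_tm_t)$, so that $m_t$ is the conditional mean of $b_t$ given the earlier signs. Then

$$m_t=\sum_{s<t}b_sC_{i_si_t}(t-s)\prod_{u=s}^{t-1}(1+b_um_u)^{-1}.\tag{6}$$

The same recursion, with $r=0$, holds for the conditional means $m^0_t$ of the reference process.

In both processes $|C_{ll'}(j)|\le3N^{-3}\theta_1^j$. Let $\omega=(1-1/N)^{-1}$. For large $N$ we have $3N^{-3}\sum_{j\ge1}(\theta_1\omega)^j\le1/N$, so induction in (6) gives $|m_t|,|m_t^0|\le1/N$. In this range a product of $j$ factors in (6) is at most $\omega^j$, and its partial derivatives are bounded by $\omega^{j+1}$. Subtracting the two recursions,

$$|m_t-m_t^0|\le\sum_{j\ge1}|r_j|\omega^j+\Big(3N^{-3}\sum_{j\ge1}j\theta_1^j\omega^{j+1}\Big)\max_{u<t}|m_u-m_u^0|.$$

The bracket is at most $1/2$ for large $N$, so $|m_t-m_t^0|\le2\sum_j|r_j|\omega^j$. For $j\le N$ use $\omega^j\le4$, and for $j>N$ use $|r_j|\le\theta_1^j$. This gives $|m_t-m_t^0|\le8N\sup_j|r_j|+e^{-cN}$.

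The divergence between signs with means $m_t$ and $m_t^0$ is at most $(m_t-m_t^0)^2/(1-(m_t^0)^2)\le2(m_t-m_t^0)^2$. The chain rule completes the proof. □

### 5.3 The lower bounds

*Proof (of Theorem 2).* Let $B=c_N/(32N^2\gamma^2)$. This is of order $N^{-6}\gamma^{-2}$. Since $\kappa'\ge2$, we have $B\ge1/\gamma$ and $8N\gamma\le\rho$ for small $\gamma$. Take $\sigma'$ from Lemma 4 and put

$$\sigma=\frac{\sigma'-\sigma'([0,\theta_2])\,\delta_0}{2B}.\tag{7}$$

This has total mass zero and norm at most $1$. For $t\ge1$,

$$|r_t|=\frac{c_N}{2B}\Big|\theta_1^t-\int x^t\,d\sigma'\Big|\le B^{-\kappa'/2}.$$

Draw the key and the table uniformly. By Lemma 5, assumption (A) holds with $d=2$ and $g=1-\theta_1\ge\lambda$, and the indicators $(1\pm y)/2$ lie in $V_\lambda$. The query $q_l=b\,1_{\{i=l\}}$ satisfies $\mathbb E[q_l1_{\{y=1\}}]=2\gamma w_l$. So $N$ queries reveal the key, which proves the first part.

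For the second part, count the test stimulus and its hidden label as one more labeled example. In a labeled example $\mathbb E[b\,|\,i,y]=4N\gamma w_iy$, so $(i,b,y)$ has divergence at most $16N^2\gamma^2$ from the uniform distribution. By Lemma 7, for every key, the hints of the trajectory and these triples together have divergence

$$O\big(N^{6\kappa'+2}\gamma^\epsilon\big)=o(1)$$

from a distribution which does not depend on the key. In that distribution the test label is independent of everything else. By Pinsker's inequality the total variation distance is $o(1)$ as well.

Now modify the experiment so that evaluations of $f_w$ are answered from a fresh, independent row of the table. The two experiments coincide until the algorithm evaluates $f_w$. With probability $1-o(1)$ all stimuli have distinct tags. In the modified experiment their last coordinates and the accessible table are then fair signs, independent of the key, the hints and the labels.

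So, up to $o(1)$ in total variation, the key, the test label and everything accessible to the algorithm are independent. The algorithm evaluates $f_w$ with probability at most $2^{-N/2}+o(1)$, and it guesses the test label with probability at most $1/2+o(1)$. The latter bound therefore holds in the original experiment too. □

Other choices of $\sigma'$ show that two further features of Theorem 1 are necessary.

**Corollary 1.** *Theorem 2 remains true with either of the following changes.*

*1. Instead of a trajectory the algorithm receives $2^{N/2}$ independent windows of $J+1$ consecutive stimuli, where $J\le\ln(1/\gamma)\big/\big(2\sqrt{\theta_1/\theta_2-1}\big)$.*

*2. Assumption (A) holds with $d=12N$ instead of $d=2$, and the algorithm may read $2^{N/2}$ consecutive stimuli.*

*Proof.* For the first part let $T_J$ be the Chebyshev polynomial. By its extremal property, every polynomial $h$ of degree at most $J$ satisfies

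$$|h(\theta_1)|\le T_J(2\theta_1/\theta_2-1)\max_{[0,\theta_2]}|h|\le\gamma^{-1}\max_{[0,\theta_2]}|h|,$$

where we used $T_J(1+s)\le e^{J\sqrt{2s}}$. The Hahn–Banach theorem gives $\sigma'$ with $\|\sigma'\|\le1/\gamma\le B$ and $\int x^td\sigma'=\theta_1^t$ for $t\le J$. With (7) we get $r_t=0$ for $1\le t\le J$.

For the second part carry out the construction with $\theta_1$ in place of $\theta_2$, and use $\sigma'=\delta_{\theta_1}$ in (7). Then $r_t=0$ for all $t\ge1$. The variable $x$ takes three values, so the core has at most $12N$ states and $P$ has rank at most $12N$.

In both cases the unlabeled hints are exactly independent of the key, by Lemma 7. The tags are still distinct with probability $1-o(1)$, and the rest of the proof is unchanged. □

The velocity objectives of [16] and [22] depend only on the distribution of windows with $J=1$. By the first part, no black-box method working from samples of this distribution has the generality of Theorem 1.

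## 6 Conclusion

For reversible processes with few slow modes, slowness can replace the teacher of any statistical query algorithm. The rate of exchange between labels and observations is governed by the ratio of two speeds, through the exponent $\pi/\arccos(\lambda/\nu)$. It is attained by a signed combination of correlations at many lags.

Several questions remain. Our lower bounds count evaluations of black-box classifiers, and particular classes such as halfspaces may admit a smaller exponent. The exponents $\kappa$ and $\kappa'$ agree in the limit of slow processes but differ at fixed $\lambda$. We have not optimized the dependence on the number of queries. Finally, the positivity of the form $G$ rests on reversibility, and it would be interesting to know what can replace it.

## Appendix: Notation

| Notation | Description | Section |
|---|---|---|
| $S$, $X$, $\phi$ | states, stimuli, sensory map | 1 |
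| $P$, $g$ | transition operator, spectral gap | 1 |
| $v(x)$ | speed $(1-x)/(1+x)$ | 1 |
| $\lambda$, $V_\lambda$, $\Pi_\lambda$ | speed of the task, slow subspace, its projection | 1 |
| $\nu$, $d$ | at most $d$ modes are slower than $\nu$ | 1 |
| $M$, $\gamma$, $k$ | number of queries, tolerance, components of the task | 1 |
| $\kappa$, $\kappa'$ | exponents of the upper and lower bound | 1 |
| $\theta_1$, $\theta_2$ | spectral values with speeds $\lambda$ and $\nu$ | 2 |
| $h$, $J$ | filter and its degree | 2.2 |
| $G$, $\hat G$ | filtered correlation and its estimate | 3 |
| $R$ | number of runs | 1, 3 |
| $w$, $N$ | key and its length | 5.1 |
| $r_t$ | part of the hint correlations which reveals the key | 5.2 |
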